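\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\INDEX}{\textnormal{\textsc{Index}}}
\newcommand{\MAJORITY}{\textnormal{\textsc{Majority}}}
\newcommand{\Apos}{\mathcal A_{\mathrm{pos}}}
\newcommand{\Agen}{\mathcal A_{\mathrm{gen}}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\newcommand{\Cquad}{C_{\mathrm{quad}}}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\haz}{\operatorname{haz}}

\title{Self-Training Overcomes Vanishing\\ Exact-Solution Volume in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For many simple tasks, the fraction of transformer parameters that are correct on all inputs of length $n$ tends to zero, and faster decay has been linked to worse length generalization. We determine what this decay costs a learner that samples a random exact solution, and we show that the cost can be removed with no further true labels. For the single-layer models of Zhu and Chiang, the ratio of failure length to training length converges to a Pareto law, with index $3$ for \INDEX{} and $2$ for \MAJORITY. One model that repeatedly retrains on its own predictions for longer inputs fails with probability one. Three models that retrain on their majority vote are exactly correct \emph{at every length}, with probability tending to one as the initial training length grows. We then treat smooth transformers of \emph{any depth} without positional encoding, causal or not, and every task that they can solve with margin of order $1/n$. Such tasks include all Boolean combinations of integer linear inequalities in the symbol counts. Here a committee of constant size succeeds at every length, and so does any optimizer that approximately maximizes the margin. The key step is that every long string has a proper subsequence on which the output changes by only $n^{-1-\varepsilon}$, less than the usual effect of one token.
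\end{abstract}

\section{Introduction}

A transformer may be able to express a task even though almost none of its parameter settings do. \citet{zhu2026} quantify this with the \emph{normalized exact-solution volume}, the fraction of a parameter box that is correct on every input of length $n$. In their single-layer models it is $\Theta(n^{-3})$ for \INDEX{} and $\Theta(1/(n\log n))$ for \MAJORITY, and their experiments mostly find worse extrapolation where the decay is faster. They also redesign the \INDEX{} model to obtain volume $\Theta(n^{-1})$, which still tends to zero.

This leaves two questions. What does the decay rate say about how far a solution extrapolates? And must vanishing volume limit a learner that only knows how to fit its data? Experiments by \citet{lee2025} suggest that it need not. They train on short inputs, label slightly longer inputs with the model itself, retrain, and repeat. This reaches lengths far beyond the original data, although on harder tasks errors accumulate unless the labels are filtered, for instance by a vote among several models.

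We answer both questions; see Table~\ref{tab:summary}. For the models of \citet{zhu2026}, the volume of the parameters that are correct up to length $n$ is asymptotic to $cn^{-\lambda}$. Hence a random solution for lengths up to $N$ remains exact up to $\rho N$ with probability tending to $\rho^{-\lambda}$. Self-training one such model does not help, and neither does a vote without retraining. The two together remove the limit altogether.

The reason is that the volume is lost gradually. Each new length excludes a small fraction of the remaining solutions. These fractions have a divergent sum, so a single model eventually errs. A majority of three errs only when two of its members do, and the squares of the fractions have a convergent sum.

Gradual loss does not follow from a $\Theta$-bound on the volume. Indeed, some tasks have inverse-polynomial volume and cannot be learned from short inputs by any method (Proposition~\ref{prop:sharp}). We obtain it by showing that each new input closely imitates a shorter input with the same label. For deep transformers the imitation must be accurate to $o(1/n)$, which we achieve by deleting a set of tokens whose effects cancel.

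\begin{table}[t]
\caption{Probability that self-training from length $N$ is correct at all lengths. The committee consists of three independent models in the first two rows, and of a constant number of readouts on a shared trunk in the last. The last row assumes that the task is nonconstant at infinitely many lengths.}
\label{tab:summary}
\medskip\centering\small
\begin{tabular}{@{}llccc@{}}
\toprule
Task & Model & Volume $V(n)$ & One voter & Committee\\
\midrule
\INDEX & $\Apos$ & $\sim cn^{-3}$ & $0$ & $1-O(N^{-1/4})$\\
\MAJORITY & $\Agen$ & $\sim cn^{-2}$ & $0$ & $1-O(N^{-1/4})$\\
Any task with margin $\Omega(1/n)$ & smooth, any depth & $\to0$ & $0$ & $1-O(N^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}

\subsection{Tasks and exact-solution volume}

A task has finitely many inputs $x$ of each length $|x|\ge1$, with labels $y(x)\in\{-1,1\}$. An \INDEX{} input of length $n$ is a pair $(w,k)\in\{0,1\}^n\times[n]$, and it is positive if $w_k=1$. A \MAJORITY{} input is a binary string of odd length, and it is positive if most of its symbols are $1$.

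A model has parameters $\theta$, each ranging over $[-B,B]$, and predicts the sign of a logit difference $f_\theta(x)$. One parameter, the \emph{output bias} $\beta$, enters $f_\theta$ only as an additive term. Let $\mu$ be the uniform probability measure on the parameter box.

\begin{definition}[Margin, volume and hazard]
Put
\[
M_n(\theta)=\min_{|x|\le n}y(x)f_\theta(x),\qquad
S_n=\{\theta:M_n(\theta)>0\},\qquad
V(n)=\mu(S_n),\qquad
\haz(n)=1-\frac{V(n+1)}{V(n)}.
\]
The \emph{horizon} of $\theta$ is $H(\theta)=\sup\{n:\theta\in S_n\}$.
\end{definition}

\citet{zhu2026} require correctness at length $n$ only. We include the shorter lengths because a learner sees them too. This leaves the \INDEX{} exponent unchanged and raises the \MAJORITY{} exponent to $2$. Constants $c,C>0$ may depend on the task, the architecture and $B$, but not on $n$ or $N$.

\subsection{Transformer Models}
\label{sec:models}

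\paragraph{Single-layer models.}
We use two models of \citet{zhu2026} unchanged. One head assigns to position $j\in[n]$ the $\log n$-scaled weight $\alpha_j\propto n^{g_j}$. The value of a symbol $\sigma\in\{0,1\}$ is $v_\sigma=W_Ve_\sigma+b_V\in\R^2$. A ReLU classifier with one hidden layer of width $h$ maps $\sum_j\alpha_jv_{w_j}$ to two logits. Therefore
\begin{equation}
f_\theta=\psi(p),\qquad p=\sum_j\alpha_jw_j,
\label{eq:psi}
\end{equation}
where $\psi:[0,1]\to\R$ depends only on the value and classifier parameters. It is $C$-Lipschitz and piecewise affine with at most $h+1$ pieces.

In the \textbf{positional} model $\Apos$, the score for index $k$ is $g_j=(ak+b)^\top(rj+sj^2+c_K)$, with parameters $a,b,r,s,c_K\in\R^2$. In the \textbf{general} model $\Agen$, it is $g_j=b_Q^\top(W_Ke_{w_j}+b_K)$, with $b_Q,b_K\in\R^2$ and $W_K\in\R^{2\times2}$.

\paragraph{Deep models.}
A \textbf{smooth} transformer reads a string $w\in\Sigma^n$ over a finite alphabet, followed by an end token at position $n+1$. The state $x_i^0\in\R^d$ is a trainable token embedding, with no positional encoding. For $l=1,\dots,L$, the state $x_i^l$ is a function $\Phi_l$ of $x_i^{l-1}$ and of the outputs of finitely many heads, each of the form
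\begin{equation}
\frac{\sum_{j\in J_i}\exp\bigl(g(x_i^{l-1},x_j^{l-1})\bigr)\,v(x_j^{l-1})}
{\sum_{j\in J_i}\exp\bigl(g(x_i^{l-1},x_j^{l-1})\bigr)}.
\label{eq:head}
\end{equation}
Each layer is either causal ($J_i=[i]$) or unmasked ($J_i=[n+1]$). The maps $\Phi_l,g,v$ are $C^2$ jointly in their arguments and parameters, and do not depend on $n$. This allows dot-product attention, residual connections, normalization with a positive stabilizer, and GELU or gated SiLU blocks.

A feed-forward classifier, which may use ReLU and ends in a trainable affine map, sends $x_{n+1}^L$ to a feature vector $z(w)$. The parameters so far form the \emph{trunk} $\vartheta\in[-B,B]^D$. A \emph{readout} $(o,\beta)$ completes the model, with $f_\theta(w)=o^\top z(w)+\beta$. Tasks for these models label every nonempty string.

\subsection{Self-training}

\begin{definition}[Self-training with $K$ voters]
Let $K$ be odd and fix a schedule $N=n_0<n_1<\cdots$, by default $n_t=N+t$. The learner receives the true labels of the inputs of length at most $N$. In round $t$, it draws $K$ parameter vectors independently and uniformly from those that fit all its labels so far. It then labels each input with length in $(n_t,n_{t+1}]$ by their majority vote. It \emph{succeeds} if every label in every round is correct.
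\end{definition}

On success, all models drawn in round $t$ are exact up to length $n_t$. For deep models we also consider a \emph{shared-trunk committee}. Here each round draws one trunk together with $K$ readouts, uniformly from the tuples in which every readout fits the labels, and the readouts vote.

\section{Volume decay and self-training}

\subsection{Main results}

\begin{theorem}[Single-layer models]\label{thm:single}
Fix $B\ge3$ and $h\ge2$. Consider \INDEX{} under $\Apos$ with $\lambda=3$, or \MAJORITY{} under $\Agen$ with $\lambda=2$.
\begin{enumerate}
\item[(a)] $V(n)\sim cn^{-\lambda}$ for some $c>0$. Hence, for $\theta$ uniform on $S_N$ and every $\rho\ge1$,
\[
\lim_{N\to\infty}\Pr\bigl(H(\theta)\ge\rho N\bigr)=\rho^{-\lambda}.
\]
\item[(b)] Self-training with one voter fails with probability one, for every $N$ and every schedule. So does a majority vote of finitely many samples from $S_N$ without retraining.
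\item[(c)] Self-training with three voters succeeds with probability $1-O(N^{-1/4})$.
\item[(d)] Let $1<\rho<2^{1/\lambda}$, $0<\xi<1$ and $n_{t+1}=\lceil\rho n_t\rceil$. For all large $N$, self-training with at least $C_\rho\log((t+2)/\xi)$ voters in round $t$ succeeds with probability at least $1-\xi$.
\end{enumerate}
\end{theorem}

In part (d), the learner reaches length $n$ in $O(\log n)$ rounds, with $O(\log\log n)$ voters per round.

\begin{theorem}[Any depth]\label{thm:deep}
Fix a smooth transformer and $B>0$, and put $\varepsilon=1/(20d)$. Consider a task for which there is $\gamma>0$ with
\begin{equation}
\max_\theta M_n(\theta)\ge\gamma/n\qquad\text{for all }n.
\label{eq:margin}
\end{equation}
\begin{enumerate}
\item[(a)] There is $N_0$, depending only on the architecture, $B$ and $\gamma$, such that $M_n(\theta)>n^{-1-\varepsilon}$ implies $\theta\in S_{n+1}$ for all $n\ge N_0$. Hence, from any $N\ge N_0$, a single self-trained model never errs if it is fitted by an optimizer that exceeds this margin on the current labels whenever possible.
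\item[(b)] For every fixed odd $K\ge40d(D+4)$, the shared-trunk committee succeeds with probability $1-O(1/N)$.
\item[(c)] If $V(n)=\Omega(1/n)$, then \eqref{eq:margin} holds automatically, and three independent voters succeed with probability $1-O(N^{-\varepsilon}\log N)$.
\item[(d)] If the task is nonconstant at infinitely many lengths, then $V(n)\to0$, and one uniformly sampled voter fails with probability one.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
In each setting, we match every input of a new length with a shorter input that has the same label and almost the same output. A solution that fails at the new length must then have had a very small margin already, and such solutions are rare. For \INDEX, we delete a symbol far from the index. For \MAJORITY, we delete zeros and ones in almost their original proportion. For deep models, Steinitz's lemma selects the tokens to delete. The asymptotics in Theorem~\ref{thm:single}(a) come from rescaling the parameter directions that shrink with $n$.

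Section~\ref{sec:deep} proves Theorem~\ref{thm:deep}, and Appendix~\ref{app:single} proves Theorem~\ref{thm:single}.
\end{proof}

\subsection{From volume to voting}

The next two lemmas hold for any task and model.

\begin{lemma}[Voting]\label{lem:vote}
Suppose that $V(n)>0$ for all $n$.
\begin{enumerate}
\item[(a)] One voter succeeds with probability $\lim_{n}V(n)/V(N)$, whatever the schedule.
\item[(b)] If $V(n)=\Omega(n^{-\lambda})$ and $\haz(n)=O(n^{-\kappa})$ with $\kappa>0$, then three voters fail with probability $O(N^{-\kappa}\log N)$. If $V(n)=\Theta(n^{-\lambda})$, the logarithm can be dropped.
\item[(c)] If $V(n)\sim cn^{-\lambda}$, then the conclusion of Theorem~\ref{thm:single}(d) holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on all earlier labels being correct. The voters of round $t$ are then independent, and each lies in $S_{n_{t+1}}$ with probability $V(n_{t+1})/V(n_t)$. The round is correct if most of them do. For one voter this condition is also necessary, apart from ties of probability zero. The product over rounds telescopes, which proves (a).

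Three voters fail with probability at most $3\sum_{n\ge N}\haz(n)^2$. Since $\haz(n)\le\log(V(n)/V(n+1))$,
\[
\sum_{m\le n<2m}\haz(n)^2\le Cm^{-\kappa}\log\frac{V(m)}{V(2m)}.
\]
The logarithm is $O(\log m)$, and it is $O(1)$ if $V(n)=\Theta(n^{-\lambda})$. Summing over $m=N,2N,4N,\dots$ proves (b).

In (c), we have $\rho^{-\lambda}>1/2$. So there is $\zeta>0$ such that, for large $N$, every ratio $V(n_{t+1})/V(n_t)$ is at least $1/2+\zeta$. By Hoeffding's inequality, a round with $K\ge\zeta^{-2}\log((t+2)/\xi)$ voters fails with probability at most $e^{-2\zeta^2K}\le\xi/(t+2)^2$. These bounds sum to less than $\xi$.
\end{proof}

The second lemma is the output-bias argument of \citet{zhu2026}, applied to all inputs at once.

\begin{lemma}[Small margins are rare]\label{lem:bias}
Fix all parameters except $\beta$. The values of $\beta$ with $0<M_n\le\tau$ form a set of length at most $2\tau$. Hence $\mu(A\cap\{0<M_n\le\tau\})\le\tau\mu(A)/B$ for every measurable set $A$ defined by the other parameters.
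\end{lemma}

\begin{proof}
We have $M_n=\min\{\beta-\beta_-,\beta_+-\beta\}$ for some $\beta_\pm\in[-\infty,\infty]$ that do not depend on $\beta$. The second claim follows from Fubini's theorem.
\end{proof}

\subsection{Comparison with experiments}

The following comparison is heuristic and is not used in any proof. Suppose that an \INDEX{} model answers correctly for indices below its horizon and is at chance above it. The Pareto law with index $3$ then predicts an accuracy at length $10N$ of
\[
\frac12+\frac1{20}\Bigl(1+\int_1^{10}\rho^{-3}\,d\rho\Bigr)\approx57.5\%,
\]
independently of $N$. For five training lengths, \citet{zhu2026} report accuracies from $55.1\%$ to $59.6\%$ with Adam, with mean $57.3\%$. The agreement is weaker for their normalized model, where index $1$ would predict $66.5\%$ and they report $63\%$ to $91\%$.

\section{Transformers of any depth}
\label{sec:deep}

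\subsection{Deleting tokens whose effects cancel}

Deleting one token can change the output by order $1/n$, which is the whole margin in \eqref{eq:margin}. A well-chosen set of tokens can be deleted at much smaller cost.

\begin{lemma}[Deletion]\label{lem:delete}
There is $n_*$, depending only on the architecture and $B$, with the following property. For any two trunks and any string $w$ of length $n\ge n_*$, there is a nonempty proper subsequence $w'$ of $w$ such that
\[
|f(w)-f(w')|\le n^{-1-\varepsilon}
\]
for every readout on either trunk.
\end{lemma}

We use Steinitz's lemma in the form proved by \citet{grinberg1980}: in a normed space of dimension $k$, finitely many vectors of norm at most $1$ with sum zero can be ordered so that every partial sum has norm at most $k$.

\begin{proof}
All vector norms in this proof are maximum norms.

\emph{Step 1: token masses.}
Give position $j$ a mass $m_j\ge0$, with $m_1>0$, and multiply the $j$-th term of both sums in \eqref{eq:head} by $m_j$, in every head and layer. Let $F(m)\in\R^{2d}$ be the concatenation of the final states $x_{n+1}^L$ of the two trunks. No position attends to a token of mass zero, and there is no positional encoding. So for $U\subseteq\{2,\dots,n\}$, the vector $F(\1-\1_U)$ lists the final states on $w$ with the positions in $U$ deleted.

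Rescaling all masses by a common factor leaves $F$ unchanged. The vectors $u_j=\partial F/\partial m_j(\1)$ therefore satisfy
\begin{equation}
\sum_{j=1}^{n+1}u_j=0.
\label{eq:euler}
\end{equation}

Let $\pi_{ij}=m_j/\sum_{j'\in J_i}m_{j'}$. Each layer can be written as
\begin{equation}
x_i^l=\widetilde\Phi_l\Bigl(x_i^{l-1},\ \sum_{j\in J_i}\pi_{ij}\,\Xi_l(x_i^{l-1},x_j^{l-1})\Bigr),
\label{eq:layer}
\end{equation}
where $\Xi_l$ lists $e^gv$ and $e^g$ for all heads, and $\widetilde\Phi_l$ takes their ratios and applies $\Phi_l$. Head outputs are convex combinations of values. By induction on $l$, all states lie in a ball that does not depend on $n$, $w$, $m$ or the parameters. The denominators are then bounded away from zero. Thus $\Xi_l$ and $\widetilde\Phi_l$, with their first and second derivatives, are bounded on fixed convex sets containing all arguments that occur.

\emph{Step 2: first derivatives.}
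Fix $j$ and let $e_i^l=\|\partial x_i^l/\partial m_j\|$ at $m=\1$. We have $|J_i|\ge i$ and $\sum_{j'}|\partial\pi_{ij'}/\partial m_j|\le2/i$. Hence \eqref{eq:layer} gives
\begin{equation}
e_i^l\le C\Bigl(e_i^{l-1}+\frac1i\sum_{j'=1}^{n+1}e_{j'}^{l-1}+\frac1i\Bigr).
\label{eq:recursion}
\end{equation}
Since $e_i^0=0$, induction gives $e_i^l\le C(\log n)^l/i$. In particular,
\[
\|u_j\|\le\Lambda:=C(\log n)^L/n\qquad\text{for all }j.
\]

\emph{Step 3: linearization.}
Let $I=\{j:n^{3/4}\le j\le n\}$, and let $U\subseteq I$ have at most $n^{1/8}$ elements. If $J_i$ meets $U$, then $|J_i|\ge n^{3/4}$. So for every $i$,
\[
\nu_i:=|U\cap J_i|/|J_i|\le\nu:=n^{-5/8}.
\]
Along the path $m=\1-t\1_U$, $t\in[0,1]$,
\[
\frac{d\pi_{ij}}{dt}=\frac{\nu_i-\1_U(j)}{|J_i|(1-t\nu_i)^2},
\qquad
\frac{d^2\pi_{ij}}{dt^2}=\frac{2\nu_i(\nu_i-\1_U(j))}{|J_i|(1-t\nu_i)^3}.
\]
Summed in absolute value over $j\in J_i$, these are $O(\nu)$ and $O(\nu^2)$. Differentiate \eqref{eq:layer} twice and use induction on $l$. Every state has first derivative $O(\nu)$ and second derivative $O(\nu^2)$, uniformly in $i$ and $t$. By Taylor's theorem,
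\begin{equation}
F(\1-\1_U)=F(\1)-\sum_{j\in U}u_j+O(n^{-5/4}).
\label{eq:taylor}
\end{equation}

\emph{Step 4: cancellation.}
For large $n$, we have $|I|\ge n/2$, and at most $2n^{3/4}$ positions lie outside $I$. By \eqref{eq:euler}, the mean $\bar u$ of the $u_j$ over $I$ satisfies $\|\bar u\|\le4\Lambda n^{-1/4}$. Steinitz's lemma orders the vectors $u_j-\bar u$, $j\in I$, so that all partial sums lie in $[-4d\Lambda,4d\Lambda]^{2d}$.

Let $q=\lfloor n^{1/(16d)}\rfloor$, and cut this cube into $q^{2d}$ cubes of side $8d\Lambda/q$. Among the partial sums with $0,1,\dots,q^{2d}$ terms, two lie in the same small cube. The terms between them form a nonempty set $U\subseteq I$ with $|U|\le q^{2d}\le n^{1/8}$ and
\[
\Bigl\|\sum_{j\in U}u_j\Bigr\|\le\frac{8d\Lambda}{q}+4\Lambda n^{-1/8}
=O\bigl(n^{-1-1/(16d)}(\log n)^L\bigr).
\]
By \eqref{eq:taylor}, deleting $U$ changes both final states by $o(n^{-1-\varepsilon})$. The classifier and the readouts are uniformly Lipschitz, so the lemma follows.
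\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}

\paragraph{Part (a).}
Choose $N_0\ge n_*$ so that $\gamma/(n+1)>n^{-1-\varepsilon}$ for all $n\ge N_0$. Suppose that $M_n(\theta)>n^{-1-\varepsilon}$, and take $\theta^*$ with $M_{n+1}(\theta^*)\ge\gamma/(n+1)$. Given $w$ of length $n+1$, apply Lemma~\ref{lem:delete} to the trunks of $\theta$ and $\theta^*$. The output of $\theta^*$ changes by less than its margin, so $y(w')=y(w)$. Therefore
\[
y(w)f_\theta(w)\ge y(w')f_\theta(w')-n^{-1-\varepsilon}>0,
\]
and $\theta\in S_{n+1}$. As long as the labels are correct, \eqref{eq:margin} shows that the required margin is attainable. Induction on $n$ gives the claim about optimizers.

\paragraph{Part (b).}
Suppose that the labels are correct up to a large length $n$. Let $W(\vartheta)$ be the fraction of readouts that make the trunk $\vartheta$ exact up to length $n$. The sampled trunk has density $W^K/Z$ with respect to the uniform probability measure, where $Z=\mathbb E[W^K]$. Given the trunk, the readouts are independent and uniform among the exact ones.

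We first bound $Z$ from below. Take $\theta^*$ with $M_n(\theta^*)\ge\gamma/n$. Absorb its readout into the last affine map of its trunk and rescale. This gives a trunk $\vartheta^\circ$ in the box with features $(\kappa f_{\theta^*},0,\dots,0)$, where $\kappa>0$ is a constant. By \eqref{eq:layer}, the features are Lipschitz in $\vartheta$, uniformly over strings. So every trunk within $c/n$ of $\vartheta^\circ$ has features within $\ell_1$-distance $\kappa\gamma/(8n)$ of these. On such a trunk, every readout with $o_1\ge B/2$ and $|\beta|\le B\kappa\gamma/(4n)$ has margin at least
\[
\frac{B\kappa\gamma}{n}\Bigl(\frac12-\frac18-\frac14\Bigr)>0.
\]
Thus $W=\Omega(1/n)$ on a set of trunks of volume $\Omega(n^{-D})$, and $Z=\Omega(n^{-D-K})$.

It follows that the sampled trunk has $W<n^{-1-\varepsilon/2}$ with probability $O(n^{D-K\varepsilon/2})$. On any other trunk, Lemma~\ref{lem:bias} shows that each readout has margin at most $n^{-1-\varepsilon}$ with probability at most $n^{-\varepsilon/2}/B$. By (a), the vote can err only if most readouts have so small a margin. The round therefore fails with probability
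\[
O\bigl(n^{D-K\varepsilon/2}\bigr)+O\bigl(n^{-K\varepsilon/4}\bigr)=O(n^{-2}),
\]
because $K\varepsilon\ge2D+8$. Summing over $n\ge N$ proves (b).

\paragraph{Part (c).}
Lemma~\ref{lem:bias} gives $V(n)\le\max_\theta M_n(\theta)/B$, so \eqref{eq:margin} holds. Part (a) and the same lemma give $V(n)-V(n+1)\le n^{-1-\varepsilon}/B$ for $n\ge N_0$. Hence $\haz(n)=O(n^{-\varepsilon})$, and Lemma~\ref{lem:vote}(b) applies.

\paragraph{Part (d).}
If the task is nonconstant at length $n$, then two strings with opposite labels differ at a single position $j$. The distances $e_i^l$ between their states satisfy \eqref{eq:recursion}, now with $e_i^0\le C\,\1\{i=j\}$. Induction gives $e_i^l\le C\,\1\{i=j\}+C(\log n)^l/i$. Taking $i=n+1$ shows that $M_n(\theta)\le C(\log n)^L/n$ for all $\theta$. By Lemma~\ref{lem:bias}, $V(n)=O((\log n)^L/n)$ at these lengths. Since $V$ is nonincreasing, it tends to zero. It is positive by \eqref{eq:margin} and continuity, so Lemma~\ref{lem:vote}(a) applies. \qed

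\subsection{The margin condition}

\begin{proposition}[Counting tasks]\label{prop:count}
Every Boolean combination of integer linear inequalities in the symbol counts satisfies \eqref{eq:margin} in every smooth transformer with standard residual blocks (pre-norm or unnormalized), $d\ge|\Sigma|+2$, heads of dimension at least $|\Sigma|$, and a sufficiently large ReLU classifier.
\end{proposition}

\begin{proof}
Embed the tokens as small multiples of distinct basis vectors; these remain linearly independent after normalization. Let one first-layer head attend uniformly, with linearly independent values for the symbols and value zero for the end token. Set the outputs of all other heads and feed-forward blocks to zero. If $\mathbf c$ is the vector of symbol counts, the final state is then an injective affine function of $\mathbf c/(n+1)$.

The coordinates of $\mathbf c/(n+1)$ sum to $1-1/(n+1)$. So for each integer inequality $\mathbf a^\top\mathbf c\ge a_0$, the quantity $(\mathbf a^\top\mathbf c-a_0+\frac12)/(n+1)$ is an affine function of the final state. Its sign decides the inequality, and its magnitude is at least $1/(2n+2)$. A ReLU network implements the Boolean connectives by minima, maxima and negations, which preserve this bound. By homogeneity, its weights can be scaled into the box at the cost of a constant factor.
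\end{proof}

Some condition beyond polynomial volume is necessary, and $1/n$ in \eqref{eq:margin} cannot be replaced by $1/n^2$.

\begin{proposition}[An obstruction at margin $n^{-2}$]\label{prop:sharp}
Take a model as in Proposition~\ref{prop:count} with $\Sigma=\{0,1\}$. For every randomized learner there is a task with $\max_\theta M_n=\Omega(n^{-2})$ and $V(n)\ge n^{-O(1)}$ on which, for every $N$, the learner fails with probability one when given the labels up to length $N$.
\end{proposition}

\begin{proof}
Let $\alpha\in(0,1)$ be badly approximable, meaning that $|t-\alpha n|\ge c_\alpha/n$ for all integers $t$ and $n\ge1$. There are uncountably many such numbers. Label a string of length $n$ with $t$ ones by the sign of $t-\alpha n$. As above, the model can output a constant multiple of $(t-\alpha n)/(n+1)$, which has margin $\Omega(n^{-2})$. The output is uniformly Lipschitz in $\theta$, so $V(n)\ge n^{-O(1)}$.

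There are only countably many possible training sets. For each of them, the events that the learner produces the complete labelings of different $\alpha$ are disjoint, so only countably many have positive probability. Any other $\alpha$ proves the claim.
\end{proof}

\section{Related Work}

Our single-layer models and the volume viewpoint come from \citet{zhu2026}, who build on \citet{kover2026}. Sampling a random fitting parameter as a model of training is studied by \citet{chiang2023}, and its error is a volume ratio in the classical analysis of \citet{haussler1994}. That sampling learners gain nothing from teaching one another is familiar from iterated learning \citep{griffiths2007}. Squaring an error probability by a majority of three goes back to \citet{vonneumann1956}, and three models label data for one another in tri-training \citep{zhou2005}. Our contribution is to show that transformers lose volume gradually enough for this to work over infinitely many rounds.

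The procedure we analyze idealizes that of \citet{lee2025}. The closest guarantee we know is due to \citet{huang2025cot}, who prove that self-training by gradient descent repeatedly doubles the length of a state-tracking task solved by a one-layer transformer. Their obstacle is the dilution of attention, and their lengths are bounded by the vocabulary size. We idealize the training, but we treat a fixed architecture of any depth and all lengths at once. In gradual domain adaptation, \citet{kumar2020} also use margins to propagate labels, with an error bound that grows with the number of rounds.

\citet{huang2025formal} and \citet{chen2025} obtain length generalization from learners that minimize a complexity measure. Our learners have no explicit preference for simple or low-precision weights. \citet{yang2026} show that in general no computable training length suffices, already for two layers. In contrast, Theorem~\ref{thm:deep}(a) implies that two tasks satisfying \eqref{eq:margin} with the same $\gamma$ are equal if they agree up to length $N_0$. \citet{izzo2025} approximate the behavior of one- and two-layer transformers on long strings by their behavior on shorter ones. Lemma~\ref{lem:delete} has the same purpose, but holds at every depth and has error below the single-token scale $1/n$ identified by \citet{hahn2020}. The combination of Steinitz's lemma with the pigeonhole principle is borrowed from integer programming \citep{eisenbrand2018}.

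\section{Discussion and Limitations}

\paragraph{Optimization and data.}
Our learners label every input of each new length, and they either sample an exact solution or attain a prescribed margin. We do not prove that gradient descent does either, and we do not analyze rounds that label only a random sample. The starting length $N_0$ supplied by the proof is at least exponential in $d$.

\paragraph{Architecture and tasks.}
Theorem~\ref{thm:single} allows $\log n$ scaling and unbounded positional encodings, but has one layer. Theorem~\ref{thm:deep} allows any depth, but neither of these features, and it allows ReLU only in the classifier. It remains open whether three independent voters suffice under \eqref{eq:margin} alone, and where the boundary lies between margins $n^{-1}$ and $n^{-2}$. We do not treat the arithmetic tasks of \citet{lee2025}.

\section{Conclusion}

For \INDEX{} and \MAJORITY, the volume exponent is the tail index of the length to which a random solution extrapolates. It does not limit a learner that votes and retrains. For such a learner, what matters is the fraction of the volume lost at each step. On these two tasks, and on linear counting tasks at every depth, finitely many true labels are enough for exact solutions at all lengths.

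\begin{thebibliography}{99}\small
\bibitem[Chen et~al.(2025)]{chen2025} T.~Chen, T.~Ma, and Z.~Li. Non-asymptotic length generalization. arXiv:2506.03085, 2025.
\bibitem[Chiang et~al.(2023)]{chiang2023} P.~Chiang, R.~Ni, D.~Y. Miller, A.~Bansal, J.~Geiping, M.~Goldblum, and T.~Goldstein. Loss landscapes are all you need. In \emph{ICLR}, 2023.
\bibitem[Eisenbrand and Weismantel(2018)]{eisenbrand2018} F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. In \emph{SODA}, 2018.
\bibitem[Griffiths and Kalish(2007)]{griffiths2007} T.~L. Griffiths and M.~L. Kalish. Language evolution by iterated learning with Bayesian agents. \emph{Cognitive Science}, 31, 2007.
\bibitem[Grinberg and Sevast'yanov(1980)]{grinberg1980} V.~S. Grinberg and S.~V. Sevast'yanov. Value of the Steinitz constant. \emph{Functional Analysis and Its Applications}, 14, 1980.
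\bibitem[Hahn(2020)]{hahn2020} M.~Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL}, 8, 2020.
\bibitem[Haussler et~al.(1994)]{haussler1994} D.~Haussler, M.~Kearns, and R.~E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning}, 14, 1994.
\bibitem[X.~Huang et~al.(2025)]{huang2025formal} X.~Huang et~al. A formal framework for understanding length generalization in transformers. In \emph{ICLR}, 2025. arXiv:2410.02140.
\bibitem[Y.~Huang et~al.(2025)]{huang2025cot} Y.~Huang, Z.~Wen, A.~Singh, Y.~Chi, and Y.~Chen. Transformers provably learn chain-of-thought reasoning with length generalization. In \emph{NeurIPS}, 2025. arXiv:2511.07378.
\bibitem[Izzo et~al.(2025)]{izzo2025} Z.~Izzo, E.~Nichani, and J.~D. Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015, 2025.
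\bibitem[K\"over et~al.(2026)]{kover2026} B.~K\"over, A.~Butoi, A.~Svete, M.~Hahn, and R.~Cotterell. Understanding the parameter space geometry of transformers encoding Boolean functions. arXiv:2606.08768, 2026.
\bibitem[Kumar et~al.(2020)]{kumar2020} A.~Kumar, T.~Ma, and P.~Liang. Understanding self-training for gradual domain adaptation. In \emph{ICML}, 2020.
\bibitem[Lee et~al.(2025)]{lee2025} N.~Lee, Z.~Cai, A.~Schwarzschild, K.~Lee, and D.~Papailiopoulos. Self-improving transformers overcome easy-to-hard and length generalization challenges. arXiv:2502.01612, 2025.
\bibitem[von Neumann(1956)]{vonneumann1956} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.
\bibitem[Yang et~al.(2026)]{yang2026} A.~Yang, P.~Bergstr\"a{\ss}er, G.~Zetzsche, D.~Chiang, and A.~W. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.
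\bibitem[Zhou and Li(2005)]{zhou2005} Z.-H. Zhou and M.~Li. Tri-training: Exploiting unlabeled data using three classifiers. \emph{IEEE TKDE}, 17, 2005.
\bibitem[Zhu and Chiang(2026)]{zhu2026} Y.~J. Zhu and D.~Chiang. Exact-solution volume and length generalization in transformers. arXiv:2610.07676, 2026.
\end{thebibliography}

\appendix

\section{Proof of the Single-Layer Theorem}
\label{app:single}

For each task we show that $V(n)\sim cn^{-\lambda}$, that $\haz(n)=O(n^{-1/4})$, and that a fixed committee fails. Theorem~\ref{thm:single} then follows from Lemma~\ref{lem:vote} and the identity $\Pr(H\ge\rho N)=V(\lceil\rho N\rceil)/V(N)$.

Both proofs use the following \emph{reference decoder}. Take $v_0=0$ and $v_1=(1,0)$. Give one hidden unit weights $(1,0)$ and bias $1$, make the others strictly inactive, and choose the output layer so that $\psi(p)=p-\frac12$. These parameters are interior to the box.

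\subsection{\INDEX}

Following \citet{zhu2026}, put $\chi=a^\top s$, $\ell=2b^\top s+a^\top r$, $\delta=b^\top s$ and $\phi=b^\top r$. Then
\[
G_k(\Delta):=g_{k+\Delta}-g_k=\Delta\Clin(k)+\Delta^2\Cquad(k),
\]
where $\Clin(k)=2\chi k^2+\ell k+\phi$ and $\Cquad(k)=\chi k+\delta$. We use two results from their Appendix~A.2.2.
\begin{enumerate}
\item[(F1)] There is a constant $C_0$ such that, for large $n$ and outside an exceptional set of volume $O(n^{-4})$, every parameter that is exact at length $n$ satisfies $|\chi|\le C_0n^{-2}$, $|\ell|\le C_0n^{-1}$, and $G_k(\Delta)\le C_0$ whenever $k,k+\Delta\in[n]$.
\item[(F2)] $\mu(|\chi|\le\tau_1,\ |\ell|\le\tau_2)\le C\tau_1\tau_2$ for all sufficiently small $0<\tau_1\le\tau_2$.
\end{enumerate}

\subsubsection{Solutions with flat attention are rare}

We claim that, for large $n$ and uniformly in $n^{-1/2}\le\eta\le1$,
\begin{equation}
\mu(S_n\cap\{\delta\ge-\eta\})=O(\eta n^{-3}).
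\label{eq:flat}
\end{equation}
A nonexceptional parameter in this set has $\Cquad(k)\ge-2\eta$ for $k\le n$. Let $k_0=\lfloor n/4\rfloor$ and $k\in\{k_0,2k_0,3k_0\}$. Applying (F1) with $\Delta=\pm\lceil\eta^{-1/2}\rceil$ gives $|\Delta||\Clin(k)|\le C_0+8$, so $|\Clin(k)|\le C\sqrt\eta$. The first and second differences of these three values are $6\chi k_0^2+\ell k_0$ and $4\chi k_0^2$. Hence $|\chi|\le C\sqrt\eta\,n^{-2}$ and $|\ell|\le C\sqrt\eta\,n^{-1}$, and (F2) gives \eqref{eq:flat}.

\subsubsection{Asymptotics of the volume}

Fix $0<\eta\le1$. For large $n$, a nonexceptional solution with $\delta<-\eta$ has $a^\top r=\ell-2\delta\ge\eta$, and so $\|a\|_2\ge\eta/(2B)$. Decompose $b$, $s$ and $r$ into components parallel and perpendicular to $a$. Replace $(s_\parallel,r_\parallel)$ by the coordinates $(x,u)=(n^2\chi,n\ell)$, and let $\omega$ list the remaining coordinates. The Jacobian of this change is $n^3\|a\|_2^2$. Writing $\theta_n$ for the parameter with coordinates $(x,u,\omega)$, we obtain
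\begin{equation}
n^3\mu(S_n\cap\{\delta<-\eta\})
=c\int\|a\|_2^{-2}\,\1\{\theta_n\in S_n,\ \delta<-\eta\}\,dx\,du\,d\omega+O(1/n).
\label{eq:index-integral}
\end{equation}
The integral is over a fixed bounded domain on which $|x|,|u|\le C_0$ and $\|a\|_2\ge\eta/(2B)$. We show that the indicator converges almost everywhere.

For fixed $(x,u,\omega)$, the parameters $\theta_n$ converge to a point $\theta_\infty(\omega)$ with $\chi=\ell=0$. Let $\delta_\infty$ and $\phi_\infty$ be its other coefficients, and put
\[
M_\infty=\inf_mM_m(\theta_\infty),\qquad
P(t)=2xt^2+ut+\phi_\infty,\qquad
P^*=\max_{t\in[0,1]}|P(t)|.
\]
At $\theta_n$, we have $\Clin(k)=P(k/n)+o(1)$ and $\Cquad(k)=\delta_\infty+o(1)$, uniformly in $k\le n$.

We discard four null sets. The first, where $\theta_\infty$ is on the boundary of the box, is null because for almost every $a$ each coordinate of $s$ and $r$ varies with $s_\perp$ and $r_\perp$, respectively. The second is $\{\delta_\infty=-\eta\}$, where $\delta_\infty=b_\perp s_\perp$. The third is $\{M_\infty=0\}$, which allows at most two values of $\beta$ when the other coordinates are fixed. The fourth is $\{P^*=|\delta_\infty|\}$, which allows at most two values of $r_\perp$ when $b_\perp\ne0$.

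If $\theta_\infty$ is outside the box or $\delta_\infty>-\eta$, the indicator is eventually zero. Otherwise there are three cases.
\begin{itemize}
\item If $M_\infty<0$, then $\theta_\infty$ is strictly wrong on some fixed input. So is $\theta_n$ for large $n$.
\item If $M_\infty>0$, the constant words show that $\psi(0)<0<\psi(1)$. Suppose also that $P^*>|\delta_\infty|$. Choose $t\in(0,1)$ with $|P(t)|>|\delta_\infty|$, and let $k=\lfloor tn\rfloor$. A neighbor of $k$ outscores it by a constant, so $\alpha_k\to0$ at length $n$. On the word whose only $1$ is at $k$, the output tends to $\psi(0)<0$. Hence $\theta_n\notin S_n$ for large $n$.
\item If $M_\infty>0$ and $P^*<|\delta_\infty|$, there is $\kappa>0$ such that $G_k(\Delta)\le-\kappa\Delta^2$ for all large $n$, all $k\le n$ and all integers $\Delta$. At length $m\le n$, the attention outside $k$ is at most $2\sum_{\Delta\ge1}m^{-\kappa\Delta^2}$. So $\theta_n$ is correct at all lengths $m_0\le m\le n$, with $m_0$ independent of $n$. It is correct at the shorter lengths by continuity. Hence $\theta_n\in S_n$ for large $n$.
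\end{itemize}
By dominated convergence, \eqref{eq:index-integral} has a finite limit for every $\eta$. By \eqref{eq:flat}, it differs from $n^3V(n)$ by $O(\eta)$. Letting $\eta\to0$ shows that $n^3V(n)$ converges.

To see that the limit is positive, take $a=r=(2,0)$, $s=-b=(0,\sqrt2)$, $c_K=0$ and the reference decoder. Here $\chi=\ell=\phi=0$ and $\delta=-2$. For nearby $\omega$, the point $\theta_\infty$ has $G_k(\Delta)\le-1.9\Delta^2$. Since $2\sum_{\Delta\ge1}2^{-1.9\Delta^2}<0.55$, it has $\alpha_k>0.6$ at every length. Thus $M_\infty>0$, and the third case applies on an open set of $(x,u,\omega)$.

\subsubsection{Hazard}

Let $\eta=n^{-1/4}$ and $A=\{|\chi|\le C_0n^{-2},\ |\ell|\le C_0n^{-1},\ \delta<-\eta\}$. By (F1), (F2) and \eqref{eq:flat}, we have $\mu(A)=O(n^{-3})$ and $\mu(S_n\setminus A)=O(n^{-13/4})$.

On $A$, for large $n$ and $k\le n+1$, we have $|\Clin(k)|\le C$ and $-C\le\Cquad(k)\le-\eta/2$. Both coefficients change by $O(1/n)$ when $k$ changes by one. There is therefore $R=O(1/\eta)$ such that $G_k(\Delta)\le-3$ whenever $|\Delta|>R$.

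Given $(w,k)$ of length $n+1$, delete an end symbol farthest from $k$. The result $(w',k')$ has length $n$, index $k'\in\{k,k-1\}$, and the same label. The two inputs have the same symbols at all offsets $|\Delta|\le R$ from the index. Their unnormalized attention weights are $(n+1)^{G_k(\Delta)}$ and $n^{G_{k'}(\Delta)}$. Both equal $1$ at $\Delta=0$, and both sum to $O(n^{-2})$ over $|\Delta|>R$. For $|\Delta|\le R$, their logarithms differ by $O(R^2\log n/n)$. By \eqref{eq:psi}, the outputs differ by at most $\tau=Cn^{-1/2}\log n$.

Every parameter in $A\cap S_n\setminus S_{n+1}$ therefore has $M_n\le\tau$. Lemma~\ref{lem:bias} gives
\[
V(n)-V(n+1)=O(\tau n^{-3}+n^{-13/4}),
\]
and so $\haz(n)=O(n^{-1/4})$.

\subsubsection{A fixed committee}

Almost surely, each voter has $\chi\ne0$ and $\psi(0)<0$. At $k=\lfloor n/2\rfloor$ we then have $|\Clin(k)|=\Theta(n^2)$ and $|\Cquad(k)|=O(n)$, so $\alpha_k\to0$. For large $n$, all voters err on the word whose only $1$ is at $k$.

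\subsection{\MAJORITY}

Let $X=b_Q^\top W_K(e_1-e_0)$, let $\varsigma$ be the logistic function, and put $\Psi=\psi\circ\varsigma$ on $[-\infty,\infty]$. On a string of length $m$ with $t$ ones,
\begin{equation}
f_\theta=\Psi\Bigl(\log\frac{t}{m-t}+X\log m\Bigr).
\label{eq:majority}
\end{equation}
For odd $m\ge3$, the two central counts $t=(m\pm1)/2$ give the arguments $X\log m\pm\gamma_m$, where $\gamma_m=\log\frac{m+1}{m-1}$. Note that $2\le m\gamma_m\le3$ and $m\gamma_m\to2$.

The variable $X$ is independent of $\psi$. It is the sum of two independent copies of a symmetric variable, the product of a uniform variable and a triangular one. The density of this product has compact support and only a logarithmic singularity, so it is in $L^2$. Hence $X$ has a bounded continuous density $p_X$, and $p_X(0)>0$.

\subsubsection{Localization}

Let $n$ be large and odd, and let $\theta\in S_n$. Outside a null set, $\Psi$ has at most $h+1$ zeros. It has one within $\gamma_m$ of $X\log m$ for every odd $3\le m\le n$. Choose odd lengths $m_i\in[4^{-i}n/2,4^{-i}n]$ for $i=0,\dots,h+1$. Two of them must use the same zero, and their ratio is at least $2$. This gives the first bound below, and the case $m=n$ gives the second:
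\begin{equation}
|X|\le C/n,\qquad|\Psi(X\log n)|\le C/n.
\label{eq:majority-tube}
\end{equation}

\subsubsection{Asymptotics of the volume}

It suffices to consider odd $n$. Replace $(X,\beta)$ by $x=nX$ and $u=n\Psi(X\log n)$, and let $\omega$ list the other value and classifier parameters. Then
\begin{equation}
n^2V(n)=\frac1{2B}\int p_X(x/n)\,\1\{\theta\in S_n\}\,dx\,du\,d\mu(\omega),
\label{eq:majority-integral}
\end{equation}
where $(x,u)$ ranges over a fixed bounded set by \eqref{eq:majority-tube}. For fixed $(x,u,\omega)$, the bias converges to a limit $\beta_\infty$, and $\psi$ converges to the vertical translate $\psi_\infty$ that vanishes at $1/2$.

For almost every $\omega$, we have $|\beta_\infty|\ne B$, and no hidden preactivation vanishes at $1/2$. Let $s_0=\psi_\infty'(1/2)$. If $s_0\ne0$, some hidden unit is active and nonconstant at $1/2$. For each $p\ne1/2$, the value $\psi_\infty(p)$ is then a nonzero linear form in the output weights. The breakpoints of the hidden units do not depend on those weights. We may therefore assume that, if $s_0\ne0$, then $\psi_\infty$ is nonzero at $0$, at $1$ and at every breakpoint.

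Call $\omega$ \emph{good} if $|\beta_\infty|<B$, $s_0>0$, and $\psi_\infty(p)$ has the sign of $p-\frac12$ for all $p$. A neighborhood of the reference decoder is good. If $\omega$ is not good, the indicator in \eqref{eq:majority-integral} is eventually zero. Indeed, if $|\beta_\infty|>B$, the parameter leaves the box. If $s_0\le0$, the two central counts at length $n$ cannot both be classified correctly. In the remaining case, $\psi_\infty$ has strictly the wrong sign on an interval. This interval contains a fraction $t/m$ with $m$ odd, and that fixed input is eventually misclassified.

Let $\omega$ be good. For large $n$, the function $\Psi$ has a single zero $z_n$, where it changes from negative to positive, and $n(z_n-X\log n)\to u':=-4u/s_0$. By \eqref{eq:majority}, we have $\theta\in S_n$ exactly when, for all odd $3\le m\le n$,
\[
1>\frac{|z_n-X\log m|}{\gamma_m}
=\frac1{m\gamma_m}\cdot\frac mn\,\Bigl|u'+o(1)-x\log\frac mn\Bigr|.
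\]
The $o(1)$ term does not depend on $m$. The right side is uniformly small when $m/n$ is small, and $m\gamma_m\to2$ uniformly when $m/n$ is bounded below. Its maximum over $m$ therefore converges to
\[
\sup_{0<t\le1}\tfrac t2\,|u'-x\log t|.
\]
This is a norm of $(x,u')$. Off its unit sphere, which is null, the indicator converges to that of the unit ball. Dominated convergence shows that $n^2V(n)$ has a finite positive limit.

\subsubsection{Hazard}

Only odd lengths $m$ add constraints. By \eqref{eq:majority-tube}, $S_{m-1}$ is contained, up to a null set, in $A=\{|X|\le C/m\}$, and $\mu(A)=O(1/m)$.

Take a string of large odd length $m$ with $t$ ones. By Dirichlet's approximation theorem, there are integers $1\le i\le\sqrt m$ and $j$ with $|it/m-j|\le m^{-1/2}$. Put $m'=m-2i$ and $t'=t-2j$. Then $|t'-m't/m|\le2m^{-1/2}<1$, so $0\le t'\le m'$ and
\[
|t'/m'-t/m|=O(m^{-3/2}).
\]
Since $|t/m-\frac12|\ge1/(2m)$, a string of the odd length $m'$ with $t'$ ones has the same label.

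On $A$ we also have $|X\log m-X\log m'|=O(m^{-3/2})$. The attention on the ones is a Lipschitz function of $t/m$ and $X\log m$ while the latter is bounded. So the two outputs differ by $O(m^{-3/2})$. Lemma~\ref{lem:bias} gives $V(m-1)-V(m)=O(m^{-5/2})$, and hence $\haz(m-1)=O(m^{-1/2})$.

\subsubsection{A fixed committee}

Almost surely, each voter has $X\ne0$ and $\psi(0)<0<\psi(1)$. By \eqref{eq:majority}, its outputs on the two central counts tend to a common nonzero limit as the length grows. Eventually every voter, and hence the vote, assigns the same label to both counts. This completes the proof of Theorem~\ref{thm:single}. \qed

\end{document}
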